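# DESIGNS FOR QUANTILE REGRESSION UNDER FIXED MISSPECIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximum integrated squared bias of quantile regression over an $L_2$-neighbourhood of the fitted model whose radius $\eta$ does not shrink with the sample size. The error density is positive and continuous, with tails no heavier than the Cauchy. Our main result concerns polynomial models with $p$ parameters on $[-1,1]$ and a positive, Lipschitz scale function. Every fixed design with a positive, Lipschitz density has maximum bias of exact order $\eta^2\log^3p$ as $p\to\infty$. This includes the design that is optimal in shrinking neighbourhoods. Multiplying the density by $(1-x^2)^{-\alpha}$, with $0<\alpha<1/2$, gives a bound $C\eta^2$ for all $p$ and $\eta$. For general linear models we evaluate the limit, as $\eta\to\infty$, of the maximum bias divided by $\eta^2$. For the median, the smallest value of this limit that can be guaranteed by design is $p+1$.

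**Keywords** Conjugate function; $L_1$-approximation; Leverage; Minimax bias; Uniformity

## 1 Introduction

Box and Draper (1959) argued that the bias caused by an imperfect response model often matters more to a designer than the variance. Huber (1975) formalized this concern by letting the true response range over an $L_2$-neighbourhood of the fitted one. For least squares the bias is linear in the misspecification, and the uniform design minimizes it whatever the size of the neighbourhood.

Kong and Wiens (2015) brought this approach to the regression quantiles of Koenker and Bassett (1978). They took the misspecification to be of order $n^{-1/2}$, with the model held fixed. Quantile regression then behaves like weighted least squares. They found that the maximum bias is minimized by a design density proportional to the scale function, and hence by the uniform design under homoscedasticity. Hu and Wiens (2026) obtain related minimax designs for M-estimates.

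An experimenter does not control the size of the misspecification, and quantile regression is not linear in it. Moreover, a function with small $L_2$-norm can far exceed the noise on part of the design space. It is therefore natural to ask what protection a design gives when no linearization is made.

We answer this for polynomial regression. The locally optimal design loses a factor of exact order $\log^3p$, however small the fixed radius of the neighbourhood. Designs with moderately more mass near the endpoints lose only a constant factor, for all degrees and all radii at once.

Earlier work does not give such bounds. Angrist, Chernozhukov and Fernández-Val (2006) represent a misspecified quantile regression as a weighted least squares fit, but their weights depend on the fit itself. The series theories of Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019) and Cattaneo, Feng and Shigida (2024) use smoothness of the quantile function to make the approximation error uniformly small. We assume only square integrability. Nakatsukasa and Townsend (2019) study exact recovery and error localization for best $L_1$ polynomial approximation. Our upper bounds are nonlinear counterparts of the mean convergence theorems of M. Riesz for Fourier series and of Muckenhoupt (1969) for Jacobi series. We have not found them in the literature, even for noiseless $L_1$-approximation.

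In §2 we define the loss. In §3 we evaluate it in large neighbourhoods, for any linear model, and exhibit a design with the best possible general guarantee for the median. The main theorem is in §4. Proofs are collected in the Appendix.

## 2 Approximate models with fixed misspecification

Let $\chi$ be a compact Euclidean set of positive volume, and let $\|\cdot\|$ be the norm of $L_2(\chi,dx)$. The experimenter fits a member of the $p$-dimensional space $V=\{\boldsymbol f'\boldsymbol\theta\}\subset L_2$. In fact
$$Y=q(x)+\sigma(x)\varepsilon,$$
where $q\in L_2$ is the conditional $\tau$-quantile and $\sigma>0$. The errors are i.i.d., and we assume throughout:

**(A)** The distribution function $G$ of $\varepsilon$ has $G(0)=\tau\in(0,1)$. Its density $g$ is positive and continuous, and $(1+r^2)g(r)$ is bounded.

Put $\psi=G-\tau$, $\tau_0=\min(\tau,1-\tau)$ and $\rho_\tau(r)=r(\tau-1\{r<0\})$.

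A *design* is a density $m$ such that $0<\int|v|m<\infty$ for every nonzero $v\in V$. Suppose that the design points are drawn independently from $m$. By convexity and the law of large numbers, the estimated quantile curve converges almost surely to
$$v_q=\arg\min_{v\in V}\int E\,[\rho_\tau(Y-v(x))-\rho_\tau(Y)]\,m(x)\,dx .$$
We call $v_q$ the *fit* to $q$. It is the unique solution in $V$ of
$$\int\psi\Big(\frac{v-q}{\sigma}\Big)\boldsymbol f\,m\,dx=\boldsymbol 0. \tag{1}$$
A *noiseless fit* is any minimizer of the same criterion with $Y=q(x)$. For $\tau=1/2$ it is a best $L_1(m)$-approximation.

The variance vanishes in this limit, and our loss is the maximum integrated squared bias
$$\mathcal B(m;\eta)=\sup\big\{\|q-v_q\|^2:\ \operatorname{dist}(q,V)\le\eta\big\}.$$
Every design has $\mathcal B(m;\eta)\ge\eta^2$.

The local theory corresponds to $q=\eta\delta_0$ with $\eta\to0$. If $\boldsymbol f$, $\delta_0$ and $1/\sigma$ are bounded, then the criterion at $\eta v$, centred and divided by $\eta^2$, tends to $\frac12g(0)\int(v-\delta_0)^2m/\sigma$. By convexity,
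$$v_{\eta\delta_0}/\eta\to\Pi\delta_0, \tag{2}$$
where $\Pi$ is the least squares projection onto $V$ with weight $m/\sigma$. The bias criterion of Kong and Wiens is $\|\Pi\|^2$. It takes its smallest value, 1, when $m\propto\sigma$.

## 3 Maximum bias in large neighbourhoods

Let $\mathcal S(m)$ be the class of measurable $s:\chi\to[-\tau,1-\tau]$ with $\int s\boldsymbol fm=\boldsymbol 0$. Define
$$c_\tau(v,s)=v^2\,\big|1\{v>0\}-\tau-s\big|,$$
$$\frac1{K(m)}=\inf\Big\{\int c_\tau(v,s)\,dx:\ v\in V,\ \|v\|=1,\ s\in\mathcal S(m)\Big\}.$$
The *leverage* is $\ell(x)=\boldsymbol f'(x)\boldsymbol A^{-1}\boldsymbol f(x)$, where $\boldsymbol A=\int\boldsymbol f\boldsymbol f'dx$.

**Theorem 1** *Assume (A).*

*(i) For every design, $\lim_{\eta\to\infty}\mathcal B(m;\eta)/\eta^2=K(m)$. This is also the supremum of $\|q-v\|^2/\operatorname{dist}(q,V)^2$ over $q\notin V$ and noiseless fits $v$ to $q$.*

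*(ii) The design $m_*\propto\sqrt\ell$ has $K(m_*)\le1+p(1-\tau_0)^2/\tau_0^2$.*

*(iii) For $\tau=1/2$ this bound is $p+1$, and for each $p$ there is a model in which every design has $K(m)\ge p+1$.*

Taking $s=0$, and the better of $\pm v$, shows that $K(m)\ge2$. If the model has an intercept then $K(m)\ge1/\tau_0$. Thus no design retains the local value 1.

For a location model and $\tau=1/2$, part (ii) is the inequality of Hotelling and Solomons (1932): a median is within one standard deviation of the mean. Densities that are powers of the leverage arose in Wiens (1998), as optimal unbiased designs for weighted least squares.

**Example 3.1.** Consider straight line median regression on $[-1,1]$. For the uniform design take $v=x+1/2$ and $s=\frac12\operatorname{sign}(|x|-1/2)$. Then $\|v\|^2=7/6$ and $\int c_\tau(v,s)=\int_{-1}^{1/2}v^2=3/8$, so that $K\ge28/9$. The design $m_*\propto(1+3x^2)^{1/2}$ has $K\le3$. Even for a straight line, the uniform design is not minimax for large $\eta$.

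## 4 Designs with bounded bias

### 4.1 Polynomial regression

The guarantee of Theorem 1 deteriorates linearly in $p$, and it concerns only large $\eta$. For polynomials both restrictions can be removed.

**Theorem 2** *Assume (A). Let $V$ be the polynomials of degree less than $p$ on $[-1,1]$, with $p\ge2$. Let $\sigma$ and $h$ be positive and Lipschitz on $[-1,1]$, and let*
$$m(x)=h(x)(1-x^2)^{-\alpha},\qquad0\le\alpha<1,$$
*be a density. There are positive constants $c,C,p_0$, depending only on $G,\sigma,h$ and $\alpha$, with the following properties.*

*(i) If $0<\alpha<1/2$, then for all $p$ and all $\eta>0$,*
$$\eta^2\le\mathcal B(m;\eta)\le C\eta^2 .$$

*(ii) If $\alpha=0$, then*
$$c\,\eta^2\log^3p\le\mathcal B(m;\eta)\le C\eta^2\log^3p .$$
*The upper bound holds for all $p$ and $\eta$. The lower bound holds whenever $p\ge p_0$ and $\eta\ge p^{-1/30}$.*

*(iii) If $\alpha\ge1/2$, then for each $p$, $\mathcal B(m;\eta)/\eta^2\to\infty$ as $\eta\to0$.*

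The designs in (i) are minimax up to a constant factor, and choosing one requires no knowledge of $p$, $\eta$, $\sigma$ or $G$. An equivalent form of (i) is
$$\|q-v_q\|^2\le C\operatorname{dist}(q,V)^2\qquad\text{for every }q\in L_2 .$$
In particular, the fits converge to $q$ as the degree increases, at the rate of best approximation. By Theorem 1(i) the same inequality holds for noiseless fits.

Part (ii) covers the uniform design and the design $m\propto\sigma$. Part (iii) covers the arcsine design.

**Example 4.1.** Take $m\propto(1-x^2)^{-1/4}$, in the middle of the range in (i). Since $\ell(x)/p\to\pi^{-1}(1-x^2)^{-1/2}$, this is the limiting form of $m_*$. It also minimizes $\int(1-x^2)^{-1/2}m^{-1}dx$, the large degree form of the integrated variance under homoscedasticity (compare Studden 1977). So the design suggested by variance alone has bounded bias, while the design that minimizes the local bias does not.

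The proof of the upper bounds rests on a pointwise identity, Lemma 1. It shows that the local size of the fit is controlled by a conjugate function of the misspecification. This scheme resembles the nonlinear Calderón–Zygmund theory of Iwaniec (1983). That $\alpha=0$ is a borderline case is suggested by the mean convergence theory of Lagrange interpolation (Askey 1972).

The exponent 3 has the following informal explanation. About $\log p$ dyadic scales lie next to each endpoint. Moving the zeros of an oscillating polynomial by a fraction $1/\log p$ of their spacing is enough to build up its amplitude across these scales. The signs then change only close to the zeros, on a set carrying a fraction $1/\log^3p$ of the squared norm.

### 4.2 Trigonometric regression

On a circle there are no endpoints, and the same method applies to the uniform design.

**Theorem 3** *Let $V$ be the trigonometric polynomials of degree at most $d$, let $m$ be uniform on the circle, and let $1<r<\infty$. There is a constant $C$, depending only on $r$ and $\tau$, such that every noiseless fit $v$ to any $q\in L_r$ satisfies*
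$$\|q-v\|_r\le C\min_{v_1\in V}\|q-v_1\|_r .$$

## 5 Summary and concluding remarks

The locally optimal designs of Kong and Wiens are exactly optimal when the misspecification vanishes with the model held fixed. We have shown that for polynomial models this optimality is not uniform in the degree, and have found the exact order of the loss. A factor $(1-x^2)^{-1/4}$ in the design density removes it.

Our results concern the limiting bias, and we give no finite sample risk bound. Theorem 2 is restricted to one covariate and to Lipschitz scale functions. Its constants are not explicit, so it does not identify the degree at which one design overtakes another. The exact minimizer of $K(m)$ remains unknown, even for a straight line.

## Appendix: Derivations

We write $\lesssim$ for inequality up to a constant, and $\asymp$ for inequality in both directions. Classical facts about conjugate functions and Fejér means are in Zygmund (1959). We use Lyapunov's convexity theorem in this form: given finitely many integrable functions and a finite measurable partition of unity $\{\pi_i\}$, there is a partition into sets $\{E_i\}$ such that each function has the same integral over $E_i$ as against $\pi_i$.

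**Proof of Theorem 1.** Adding a member of $V$ to $q$ adds it to the fit. So $q=e+v_q$, where $v_e=0$ and $\operatorname{dist}(e,V)=\operatorname{dist}(q,V)$, and each $v\in V$ is the fit to $e+v$. If $e\ne0$ makes the angle $\omega$ with $V$, plane geometry gives
$$\frac{\|e\|}{\operatorname{dist}(e,V)}=\frac1{\sin\omega}=\sup_{v\in V}\frac{\|v\|}{\|e+v\|}. \tag{A.1}$$
Unless $\omega=\pi/2$, the supremum is attained at some $v$ with $\|v\|\ge\|e\|$. The same remarks apply to noiseless fits.

(i) By the subgradient condition, $v$ is a noiseless fit to $\delta$ if and only if some $s\in\mathcal S(m)$ equals $1-\tau$ where $v>\delta$ and $-\tau$ where $v<\delta$. Such an $s$ equals $1\{v>0\}-\tau$ where $|v|>|\delta|$, so $c_\tau(v,s)\le\delta^2$. By (A.1) the noiseless ratio is at most $K(m)$.

Now let $v=v_\delta$. Then $s=\psi((v-\delta)/\sigma)$ is in $\mathcal S(m)$. Fix $\gamma\in(0,1)$. Where $|\delta|\ge(1-\gamma)|v|$ we have $c_\tau(v,s)\le\delta^2/(1-\gamma)^2$. Elsewhere (A) gives $c_\tau(v,s)\le\min(v^2,C\sigma|v|/\gamma)$. Since $v^2\le\ell\|v\|^2$, the integral of the last bound is at most
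$$\|v\|^2\int\min\Big(\ell,\frac{C\sigma\sqrt\ell}{\gamma\|v\|}\Big)dx=o(\|v\|^2)\qquad(\|v\|\to\infty).$$
With (A.1) this gives $\limsup\mathcal B/\eta^2\le K(m)$.

Conversely, take any $v\in V$ and $s\in\mathcal S(m)$. Apply Lyapunov's theorem to $\boldsymbol fm$, $v_+^2$, $v_-^2$ and $\boldsymbol f\boldsymbol f'\min(m,1)$, with weights
$$\gamma,\qquad(1-\gamma)(s+\tau),\qquad(1-\gamma)(1-\tau-s).$$
On the resulting sets $E_0,E_+,E_-$ put $\delta=v$, $\min(v,0)$, $\max(v,0)$ respectively. Then
$$\|\delta\|^2=\gamma\|v\|^2+(1-\gamma)\int c_\tau(v,s).$$
The function with values $0,1-\tau,-\tau$ on these sets is in $\mathcal S(m)$. So $v$ is a noiseless fit to $\delta$, and moving to $v+v_1$ increases the criterion by at least $\tau_0\int_{E_0}|v_1|m$. This is positive for $v_1\neq0$, so the noiseless fit is unique. By convexity $v_{\kappa\delta}/\kappa\to v$ as $\kappa\to\infty$. By (A.1), both $\liminf\mathcal B/\eta^2$ and the noiseless ratio are at least $\|v\|^2/\|\delta\|^2$. Now let $\gamma\to0$.

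(ii) Take $\boldsymbol f$ orthonormal, so that $\sqrt\ell=|\boldsymbol f|$ and $\int\ell=p$. Let $v$ be a noiseless fit to $\delta\perp V$, with $s$ as in the subgradient condition. Then
$$\tau_0\|v\|=\tau_0\Big|\int(v-\delta)\boldsymbol f\Big|\le\int s(v-\delta)\sqrt\ell=-\int s\delta\sqrt\ell\le(1-\tau_0)\sqrt p\,\|\delta\|.$$
The claim follows, since $\|\delta-v\|^2=\|\delta\|^2+\|v\|^2$.

(iii) Divide $\chi$ into $p+1$ cells of equal volume, and let $V$ be the step functions whose values sum to zero. Take $q\equiv1$. The possible residuals are the step functions whose values sum to $p+1$. The $L_1(m)$-norm is minimized by placing the whole sum on a cell of least design mass. The ratio is then $p+1$. $\square$

**Mathematical developments for §4.** For an integrable $\varphi$ on the circle and $|z|<1$ put
$$\mathcal H[\varphi](z)=\frac1{2\pi}\int\frac{e^{it}+z}{e^{it}-z}\,\varphi(t)\,dt=\hat\varphi(0)+2\sum_{k>0}\hat\varphi(k)z^k .$$
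For real $\varphi$ this is $P[\varphi]+iQ[\varphi]$, where $P$ is the Poisson integral and $Q$ is its conjugate. A dot denotes $d/dt$. We identify trigonometric polynomials with Laurent polynomials in $z=e^{it}$.

**Lemma 1** *Let $\varphi$ be real, with $\hat\varphi(k)=0$ for $|k|\le d$, where $d\ge1$. Let $v$ be a real trigonometric polynomial of degree at most $d$. Put $F=z^dv$ and $U=z^{-d}\mathcal H[\varphi]$. Then*
$$P[v\varphi]+\frac1dQ[\dot v\varphi]=\frac1d\operatorname{Re}(zF'U),\qquad|U|\le\frac{2P[|\varphi|]}{1-|z|^{2d}} .$$

*Proof.* Multiplication by a Laurent polynomial $v_1$ of degree at most $d$ moves no frequency of $\varphi$ to or across zero. Hence
$$\mathcal H[v_1\varphi]=v_1\mathcal H[\varphi], \tag{A.2}$$
which is the product rule of Bedrosian (1963). Take $v_1=v-i\dot v/d=z^{1-d}F'/d$ and pass to real parts. The bound on $U$ follows from $2P[e^{-idt}\varphi]=U+\bar z^{2d}\bar U$. $\square$

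Now adopt the setting of Theorem 2, with $0\le\alpha<1/2$. Put $d=p-1$ and $x=\cos t$, so that functions of $x$ are even functions of $t$. The norm $\|\cdot\|$ remains that of $L_2(dx)$. Define
$$a=1-2\alpha\in(0,1],\qquad b=a-\tfrac12,\qquad\mu(t)=m(\cos t)|\sin t|\asymp|\sin t|^a .$$

Divide $[0,\pi]$ into $d$ equal cells $I$, and let $w_I=\max_I\sin t$. For a function $\varphi\ge0$ of $x$, let $\bar\varphi$ be the step function of its $\mu$-averages over the cells. For $v\in V$, let $M$ be the step function whose value on $I$ is the maximum of $|v|$ over the complex $t$-disc of radius $20/d$ about the midpoint of $I$. By Cauchy's estimate, $|v|+|\dot v|/d\lesssim M$.

Given $1\le L\le d/2$, put $y=L/d$. We evaluate $P$ and $Q$ at $z=(1-y)e^{it}$, and set
$$w(t)=|\sin t|+y\asymp|1-z^2|,\qquad\|\varphi\|_*^2=\int\varphi^2w^{-2b}dt .$$
For $|\beta|<1$ we have $\operatorname{Re}(1-z^2)^\beta\asymp|1-z^2|^\beta$, and therefore
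$$P[|\sin|^\beta]\asymp w^\beta. \tag{A.3}$$
Let $\Lambda=1$ if $\alpha>0$, and $\Lambda=\log p$ if $\alpha=0$. Implied constants depend only on $G,\sigma,h$ and $\alpha$.

**Lemma 2** *(i) $\|M\|\lesssim\|v\|$. (ii) For functions $\varphi\ge0$ of $x$, $\|P[\varphi\mu]\|_*\lesssim\|\bar\varphi\|\lesssim\|\varphi\|$. (iii) For real integrable $\varphi$ on the circle, $\|Q[\varphi]\|_*\lesssim\Lambda\|P[\varphi]\|_*$.*

*Proof.* (i) The quadratic means of $(1-z^2)^{1/2}z^dv$ increase with $|z|$. Using also the symmetry of $v$, the area integral of $|v|^2|\sin t|$ over one period of the strip $|\operatorname{Im}t|\le40/d$ is $\lesssim\|v\|^2/d$. Let $B_I$ be the disc of radius $40/d$ about the midpoint of $I$. Then $\iint_{B_I}|\sin t|^{-1}\lesssim1/(d^2w_I)$. Subharmonicity and Cauchy–Schwarz give, on $I$,
$$M^2\lesssim\Big(d^2\iint_{B_I}|v|\Big)^2\lesssim\frac{d^2}{w_I}\iint_{B_I}|v|^2|\sin t| .$$
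Multiply by $\int_I\sin t\,dt\asymp w_I/d$ and sum, noting that the discs have bounded overlap.

(ii) The second inequality follows from Cauchy–Schwarz, since $\int_I\mu\asymp w_I^a/d$ and $\int_I\mu^2/\sin t\lesssim w_I^{2a-1}/d$.

For the first, the Poisson kernel varies by a bounded factor on each cell. So $P[\varphi\mu]\lesssim P[\nu|\sin|^b]$ with $\nu=\bar\varphi|\sin|^{1/2}$. It suffices that $\nu\mapsto w^{-b}P[\nu|\sin|^b]$ be bounded on $L_2(dt)$. If $b\ge0$, use $|\sin t'|\le w(t)(1+|t-t'|/y)$. As $b\le1/2$, this dominates the operator by convolution with a kernel of bounded integral. If $b<0$, Cauchy–Schwarz and (A.3) bound the image by a multiple of $P[\nu^2]^{1/2}$.

(iii) As a function of $t$, $Q[\varphi]$ is the conjugate of $P[\varphi]$. We follow Stein (1957). Multiply the kernel of the conjugation operator by $(w(t')/w(t))^b$. Since $w$ is 1-Lipschitz, the kernel changes by at most a multiple of
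$$\frac{\max\{1,(w(t')/w(t))^b\}}{\max\{w(t),w(t')\}} .$$
Integrate this against $w^{-1/2}$ in either variable, splitting at $w(t)=w(t')$. The result is $\lesssim w^{-1/2}$ if $|b|<1/2$, and $\lesssim w^{-1/2}\log(1/y)$ if $b=1/2$. Schur's test completes the proof. $\square$

**Proof of the upper bounds in Theorem 2.** Let $\delta\in L_2$ and $v=v_\delta$. By (A.1) it suffices to show that $\|v\|\lesssim\Lambda^{3/2}\|\delta\|$. With $\Psi(r)=\int_0^r\psi$, put
$$u=\psi\Big(\frac{v-\delta}\sigma\Big),\qquad u_0=\psi\Big(\frac v\sigma\Big),\qquad T=\sigma\Psi\Big(\frac v\sigma\Big),\qquad D=\frac{(u-u_0)\dot v}d .$$
Condition (A) gives
$$T\le u_0v\lesssim T\asymp\min(|v|,v^2),\qquad|u|\lesssim|v|+|\delta|,\qquad|u-u_0|\lesssim\min\Big(1,|\delta|,\frac{|\delta|}{|v|}\Big). \tag{A.4}$$

First suppose that $d$ is bounded. By (1), $\int uvm=0$. Since $m\in L_2$, equivalence of norms on $V$ and (A.4) yield
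$$\min(\|v\|,\|v\|^2)\lesssim\int Tm\lesssim\int|\delta|\min(1,|v|)m\lesssim\|\delta\|\min(1,\|v\|).$$
This proves the claim for bounded $d$. We may thus assume that $d\ge2L$ for each fixed $L$ used below.

*Step 1: a pointwise inequality.* We show that
$$\big|P[uv\mu]+Q[D\mu]\big|\lesssim\frac1L\Big\{P[T\mu]+\min\big(1,\,w^{-a}P[|u|\mu]\big)\,P[|v|\mu]\Big\}. \tag{A.5}$$

By (1), Lemma 1 applies to $\varphi=u\mu$, and gives $|U|\lesssim P[|u|\mu]$. Also $u\mu=\varphi_1\sin t$, where $\varphi_1=um\operatorname{sign}(\sin t)$. By (1), $\hat\varphi_1(k)=0$ for $|k|\le d+1$. So (A.2), Lemma 1 and (A.3) give the second bound
$$|U|=\tfrac12|1-z^2|\,\big|z^{-d-1}\mathcal H[\varphi_1]\big|\lesssim wP[m]\lesssim w^a .$$

The analytic function $(1-z^2)^aF$ is dominated by a multiple of $P[|v|\mu]$. The inequalities of Harnack and Cauchy, on the disc of radius $y/2$ about $z$, give $|F'|\lesssim y^{-1}w^{-a}P[|v|\mu]$. Thus $|F'U|/d$ is bounded by the last term of (A.5).

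It remains to bound $Q[u_0\dot v\mu]/d$. Since $\sigma$ and $h$ are Lipschitz, differentiation of $T\mu$ gives
$$u_0\dot v\mu=\frac{d}{dt}(T\mu)+\frac{\varphi_2}{\sin t},\qquad\varphi_2\text{ even},\quad|\varphi_2|\lesssim T\mu .$$
The derivative of the kernel of $\mathcal H$ has modulus at most $2|e^{it}-z|^{-2}$. So the first term contributes $\lesssim P[T\mu]/y$. The second term is odd, so only the odd part of the kernel acts on it. This part has modulus at most
$$\frac{2|\sin t|}{|e^{it}-z|\,|e^{-it}-z|}\le|\sin t|\,\big(|e^{it}-z|^{-2}+|e^{-it}-z|^{-2}\big).$$
Hence the second term also contributes $\lesssim P[T\mu]/y$. As $yd=L$, (A.5) follows.

*Step 2: the integral of $T$.* Integrate (A.5) against $\operatorname{Re}(1-e^{2it})^{2\alpha}$, which is nonnegative and $\lesssim w^{2\alpha}$. Write $(1-z^2)^{2\alpha}=\Omega+i\tilde\Omega$, so that $\Omega\asymp w^{2\alpha}$ and $|\tilde\Omega|\lesssim w^{2\alpha}$. Since $2\alpha-a=-2b$, we get
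$$\Big|\int(uv\Omega-D\tilde\Omega)\mu\,dt\Big|\lesssim\frac1L\int T\Omega\mu\,dt+\frac1L\big\|P[|u|\mu]\big\|_*\big\|P[|v|\mu]\big\|_* .$$
By (A.4),
$$uv\Omega-D\tilde\Omega\ge T\Omega-C|\delta|Mw^{2\alpha}.$$
On each cell $w\lesssim Lw_I$. So Lemma 2 gives
$$\int|\delta|Mw^{2\alpha}\mu\,dt\lesssim L\,\big\|\overline{|\delta|}\big\|\,\|M\|\lesssim L\|\delta\|\|v\|.$$
It also bounds the product of starred norms by a multiple of $(\|v\|+\|\delta\|)\|v\|$. Finally $\Omega\mu\gtrsim|\sin t|$. Thus, for all $L$ exceeding a constant,
$$\int T\,dx\lesssim L^{-1}\|v\|^2+L\|\delta\|\|v\|. \tag{A.6}$$

*Step 3: the norm of $T$.* By (A.4), $uv\ge T-C|\delta|$ and $|v|\lesssim T+T^{1/2}$. Use (A.5) with the minimum replaced by 1, and with $L$ equal to a fixed large constant, chosen independently of the $L$ in (A.6). Absorbing the terms in $P[T\mu]$, we get
$$P[T\mu]\lesssim P\big[(T^{1/2}+|\delta|)\mu\big]+|Q[D\mu]| .$$
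For this fixed $L$ we have $w\asymp w_I$ and $P[T\mu]\gtrsim\bar Tw_I^a$ on $I$. Lemma 2 therefore gives
$$\|\bar T\|\lesssim\|T^{1/2}\|+\|\delta\|+\Lambda\big\|\overline{|D|}\big\| .$$

Fix $\gamma\in(0,1)$ and note that $|\dot T|\lesssim Md$. If $\max_IT\ge\gamma M$, then $T\ge\frac12\max_IT$ on a subinterval of $I$ of length $\gtrsim\gamma/d$. This subinterval carries a fraction $\gtrsim\gamma^2$ of the $\mu$-mass of $I$. In all cases, then, $T\le\gamma M+C\gamma^{-2}\bar T$, and so
$$\|T\|\lesssim\gamma\|v\|+\gamma^{-2}\Big(\|T^{1/2}\|+\|\delta\|+\Lambda\big\|\overline{|D|}\big\|\Big). \tag{A.7}$$

*Step 4: the term $D$.* Fix a cell and put $A=\max_I|\dot v|/d$. We may assume that $A>0$. Apply Jensen's formula to $\dot v$, on the disc of radius $2\pi/d$ about a maximizing point. It shows that $v$ has $J\lesssim1+\log_+(M/A)$ intervals of monotonicity in $I$. Since $A\lesssim M$, we have $AJ^2\lesssim M$.

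Let $\kappa>0$. The set $\{|v|\le\kappa\}$ contributes $\lesssim\kappa J$ to $\overline{|D|}$, because $\int|\dot v|$ over it is at most $2\kappa J$. By (A.4) its complement contributes $\lesssim A\overline{|\delta|}/\kappa$. Optimizing $\kappa$ gives $\overline{|D|}\lesssim(M\overline{|\delta|})^{1/2}$, whence
$$\big\|\overline{|D|}\big\|\lesssim\|v\|^{1/2}\|\delta\|^{1/2}. \tag{A.8}$$

Alternatively,
$$\int_{I\cap\{|v|>\kappa\}}\frac{\dot v^2}{v^2}\,dt\le\frac{2AJd}\kappa .$$
By Cauchy–Schwarz the complement then contributes $\lesssim(\overline{\delta^2}AJ/\kappa)^{1/2}$. Optimizing $\kappa$ gives $\overline{|D|}\lesssim(M\overline{\delta^2})^{1/3}$. If $\alpha=0$ then $\int\overline{\delta^2}\,dx\asymp\|\delta\|^2$, and Hölder's inequality gives
$$\big\|\overline{|D|}\big\|\lesssim\|v\|^{1/3}\|\delta\|^{2/3}. \tag{A.9}$$

To conclude, start from $\|v\|\lesssim\|T\|+\|T^{1/2}\|$. Choose $\gamma$ small in (A.7), and then $L$ large in (A.6). This leaves
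$$\|v\|\lesssim\|\delta\|+\|v\|^{1/2}\|\delta\|^{1/2}+\Lambda\big\|\overline{|D|}\big\| .$$
For $\alpha>0$, (A.8) gives $\|v\|\lesssim\|\delta\|$. For $\alpha=0$, (A.9) gives $\|v\|\lesssim\Lambda^{3/2}\|\delta\|$. $\square$

**Proof of the lower bound in Theorem 2(ii).** Put $N=\lceil p^{1/12}\rceil$ and $\lambda=\log N$. For large $p$ we first construct $v\in V$ and $s\in\mathcal S(m)$ with
$$\|v\|^2\asymp\lambda^9,\qquad\int c_\tau(v,s)\,dx\lesssim\lambda^6,\qquad\|s\|^2\lesssim1/N. \tag{A.10}$$
Here $z=e^{it}$ and $0<t<\pi$. Note that $v\in V$ if and only if $v\sin t$ is a sine polynomial of degree at most $p$. Also $\int s\boldsymbol fm\,dx=\boldsymbol 0$ if and only if the sine series of $sm$ has no frequency at most $p$.

*Step 1: two analytic functions.* For $j=1,2$ let $E_j=1-z^2+N^{-j}$, which has positive real part on the closed disc. Define
$$R=\log\frac{E_1}{E_2},\qquad\Phi=z^2R^2(\lambda-R)^2,\qquad X=\frac{1-z^2}{NE_1E_2} .$$
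Then $|X|\le\min\{1,(N\sin t)^{-1}\}$.

On the set $Z=\{N^{-2}\le\sin t\le N^{-1}\}$, put $k=-\log(N\sin t)\in[0,\lambda]$. There $R=k+O(1)$ and $|1-X|\lesssim e^{-k}+e^{k-\lambda}$. Hence, on $Z$,
$$|\Phi|\lesssim(1+k)^2(1+\lambda-k)^2,\qquad|\arg(X\Phi)|\lesssim\frac1{1+k}+\frac1{1+\lambda-k}, \tag{A.11}$$
and $|\Phi|\asymp\lambda^4$ for $\lambda/3\le k\le2\lambda/3$. Off $Z$,
$$|\Phi|\lesssim\lambda^2\min\{N^2\sin t,\ (N\sin t)^{-1}\}^2 . \tag{A.12}$$

Let $\mathcal O=\exp\mathcal H[\log m]$, so that $|\mathcal O|=m$ on the circle. By Privalov's theorem, $\mathcal O$ and $1/\mathcal O$ are Hölder continuous of order $1/2$. Put $W=X\mathcal O$ and $\Xi=\Phi/\mathcal O$. Both are analytic, have real Taylor coefficients, and vanish at $z=\pm1$. Their Hölder-$\frac12$ norms are $O(N^2)$ and $O(N^3)$ respectively.

Let $\mathcal F_j$ denote the Fejér mean of degree $j$. Since $p^{-1/2}\asymp N^{-6}$, the operator $\mathcal F_p$ changes a function of Hölder norm $O(N^3)$ by $O(N^{-3})$, uniformly.

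*Step 2: definition of $v$ and $s$.* Let
$$\zeta(t)=\sin t-\cos\pi\tau,\qquad S=1\{\zeta>0\}-\tau,\qquad S_N=\mathcal F_NS .$$
The function $S$ has mean zero and is symmetric about $\pi/2$. Therefore
$$S_N(t)=\beta_1\sin t+\sum_{j=2}^N\operatorname{Re}(\beta_je^{ijt}),$$
with $\beta_1$ real and all $|\beta_j|\le2$. Moreover $-\tau\le S_N\le1-\tau$ and $\int|S_N-S|\lesssim N^{-1/2}$. Put
$$v_0=|\Xi|\,\zeta\big((p+1)t-\arg\Xi\big),\qquad s_0=|X|\,S_N\big((p+1)t+\arg W\big).$$

We have $v_0=\operatorname{Im}(z^{p+1}\bar\Xi)-|\Xi|\cos\pi\tau$. Apply $\mathcal F_p$ to $\Xi$ in the first term, and to the odd extension of $|\Xi|$ in the second. Since $\Xi(0)=0$, the result is a sine polynomial of degree at most $p$. It defines $v\in V$ with
$$v\sin t=v_0+O(N^{-3}).$$

Next,
$$s_0m=\beta_1\operatorname{Im}(z^{p+1}W)+\sum_{j=2}^N\operatorname{Re}\big(\beta_jz^{j(p+1)}W_j\big),\qquad W_j=|W|e^{ij\arg W}.$$
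The first term is a sine series with frequencies above $p$. Extend each $W_j$ by zero to $(-\pi,0)$; its Hölder norm is $O(N^3)$. Let $\Gamma_j=\operatorname{Re}(\beta_jz^{j(p+1)}\mathcal F_pW_j)$, and replace the $j$th term by $\Gamma_j(t)-\Gamma_j(-t)$. This too has only frequencies above $p$, and the total change is $O(N^{-2})$. Divide by $m$, and multiply by $1-CN^{-2}$ to restore the range $[-\tau,1-\tau]$. We obtain $s\in\mathcal S(m)$ with
$$s=s_0+O(N^{-2}).$$
The bound on $|X|$ gives $\|s\|^2\lesssim1/N$.

*Step 3: the other two estimates in (A.10).* These concern the integrals of $(v\sin t)^2$ and $c_\tau(v\sin t,s)$ against $dt/\sin t$. The complement of $Z$ contributes $O(\lambda^4)$ to each. This follows from (A.12) where $\sin t\ge p^{-2}$, and from Bernstein's inequality $|v\sin t|\lesssim p\lambda^4\sin t$ elsewhere.

Cover $Z$ by intervals of length $2\pi/(p+1)$. On each of them $\sin t$ varies by a bounded factor. Freezing $\Xi$, $W$ and $m$ on each interval changes $v_0$ and $s_0$ by $O(N^{-2})$. Since $c_\tau$ is locally Lipschitz, these changes and those of Step 2 alter the integrals by $O(\lambda^9N^{-2})=o(1)$.

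The phases of $v_0$ and $s_0$ differ by $\Delta=\arg(W\Xi)=\arg(X\Phi)$. The functions $\zeta(t-\Delta)$ and $\zeta(t)$ have different signs on a set of length $O(|\Delta|)$, on which both are $O(|\Delta|)$. So the average of $c_\tau(v_0,s_0)$ over a frozen interval is at most a multiple of
$$|\Phi|^2\big(|\Delta|^3+|1-X|+N^{-1/2}\big),$$
while the average of $v_0^2$ is $\asymp|\Phi|^2$. On each component of $Z$ we have $dt/\sin t\asymp|dk|$. By (A.11), $\|v\|^2\asymp\lambda^9$ and
$$\int c_\tau(v,s)\,dx\lesssim\lambda^4+\int_0^\lambda(1+k)(1+\lambda-k)^4dk\lesssim\lambda^6 .$$

*Step 4: restoring the noise.* Take any $v\in V$, $s\in\mathcal S(m)$ and $\gamma\in(0,1/2)$. We construct $\delta$ with $v_\delta=v$ and
$$\|\delta\|^2\lesssim\int c_\tau(v,s)\,dx+\gamma\|v\|^2+\gamma^{-2}\|s\|^2. \tag{A.13}$$

Let $r=\psi^{-1}((1-\gamma)s)$. By (A), $|r|\lesssim|s|/\gamma$. Put
$$E=\{c_\tau(v,s)\le\tau_0v^2/2,\ |v|>\sigma|r|\}.$$
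Off $E$ set $\delta=v-\sigma r$. There $\psi((v-\delta)/\sigma)=(1-\gamma)s$ and $\delta^2\lesssim c_\tau(v,s)+r^2$.

On $E$ the function $s$ has the sign of $v$, and
$$(1-\gamma)s=(1-\pi_1)\psi(v/\sigma),\qquad0\le\pi_1\le1,\qquad\pi_1v^2\le\gamma v^2+c_\tau(v,s)/\tau_0 .$$
By Lyapunov's theorem there is $E'\subset E$ over which $v^2$ and $\psi(v/\sigma)\boldsymbol fm$ have the same integrals as against $\pi_11_E$. Set $\delta=v$ on $E'$ and $\delta=0$ on $E\setminus E'$. The integral in (1), with $q=\delta$, is now $(1-\gamma)\int s\boldsymbol fm=\boldsymbol 0$. So $v_\delta=v$, and (A.13) holds.

Apply this with $\gamma=\lambda^{-3}$, and with the $v$ of (A.10) multiplied by $\beta\eta\lambda^{-3}$, where $\beta$ is a small constant. Then
$$\|v\|^2\asymp\beta^2\eta^2\lambda^3,\qquad\|\delta\|^2\lesssim\beta^2\eta^2+\lambda^6/N .$$
If $\eta\ge p^{-1/30}$ and $p$ is large, then $\|\delta\|\le\eta$. Hence
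$$\mathcal B(m;\eta)\ge(\|v\|-\eta)^2\gtrsim\eta^2\log^3p.\qquad\square$$

**Proof of Theorem 2(iii).** Since $V$ contains the constants, $\int\delta_0m/\sigma=\int(\Pi\delta_0)m/\sigma$. The right side is at most $\|\Pi\delta_0\|$ times a constant depending on $p$. For $\alpha\ge1/2$ we have $m\notin L_2$. So the left side is unbounded over bounded $\delta_0$ with $\|\delta_0\|\le1$. Now apply (2). $\square$

**Proof of Theorem 3.** It suffices to show that $\|v\|_r\lesssim\|\delta\|_r$ for a noiseless fit $v$ to $\delta$. For bounded $d$ this follows from $\|v\|_1\lesssim\|\delta\|_1$ and equivalence of norms.

In general, the subgradient condition supplies $u\perp V$, with values in $[-\tau,1-\tau]$, which equals $u_0=1\{v>0\}-\tau$ where $|v|>|\delta|$. Put $T=u_0v\asymp|v|$ and $D=(u-u_0)\dot v/d$. Then $u_0\dot v=\dot T$ almost everywhere. In Lemma 1, with $\varphi=u$, we have
$$|U|\lesssim1,\qquad|F'|\lesssim P[|v|]/y,\qquad|Q[\dot T]|\lesssim P[|v|]/y .$$
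For a fixed large $L$ it follows that $P[T]\lesssim P[|\delta|]+|Q[D]|$.

Use $2d$ equal cells on the circle, with unweighted averages. M. Riesz's theorem on conjugate functions gives
$$\|\bar T\|_r\lesssim\|\delta\|_r+\big\|\overline{|D|}\big\|_r .$$
The $r$th means of $F$ increase with $|z|$, so subharmonicity gives $\|M\|_r\lesssim\|v\|_r$, as in Lemma 2(i). The cellwise bounds
$$T\le\gamma M+C\gamma^{-2}\bar T,\qquad\overline{|D|}\lesssim\big(M\overline{|\delta|}\big)^{1/2}$$
from Steps 3 and 4 of the proof of the upper bounds hold unchanged. For small $\gamma$ we obtain
$$\|v\|_r\lesssim\|\delta\|_r+\|v\|_r^{1/2}\|\delta\|_r^{1/2},$$
and the result follows. $\square$
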